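# A Short Proof of the Sample Complexity Bound for Empirical Directed Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quinn, Etesami, Kiyavash, and Coleman obtained simultaneous confidence intervals for all pairwise directed informations in a finite-alphabet Markov network. We give a short, self-contained proof of their theorem by working with square roots of probabilities. In these coordinates, directed information has bounded partial derivatives, and concentration follows from $1-x\le e^{-x}$. Neither a Hoeffding inequality nor an entropy continuity bound is needed. The argument also lowers the error probability and improves the interval width from $\mathcal O(n^{-1/2+\epsilon'})$ to $\mathcal O(n^{-1/2})$.**

## I. Introduction

In neuroscience, finance, and other fields, a network of interacting processes is often summarized by a directed tree whose edges carry the most directed information. The edge weights must be estimated from a finite record. To trust the selected tree, one needs error bars that hold for all candidate edges at once.

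Quinn, Etesami, Kiyavash, and Coleman [1, Theorem 2] supplied such error bars for the empirical estimator. That theorem, the main finite-sample result of [1], is our subject. We do not treat their separate parametric estimator.

Their proof has three stages. It applies the Markov chain Hoeffding inequality of Glynn and Ormoneit [2] to four families of empirical distributions. It converts an error $\epsilon$ in each probability into an error of order $\epsilon\log(1/\epsilon)$ in each of four entropies, using the $L_1$ continuity bound. It then bounds this modulus by a power of $\epsilon$ in order to invert it.

The last two stages arise because $p\log p$ has infinite slope at zero. As a function of $\sqrt p$, however, its slope is bounded. We therefore measure errors in $\sqrt p$, and those two stages reduce to one derivative. The first stage becomes more elementary too. We keep the Poisson equation used in [2], but need no Hoeffding lemma, no optimization of an exponent, and no separate estimates for marginals.

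Some related works are as follows. The theorem of [1] reappears in [3], and the recent survey [4] reports it with the rate $n^{-1/2+\epsilon'}$. For a fixed chain, [5] proves asymptotic normality and the rate $n^{-1/2}$ in mean. For chains with unbounded memory, [6] proves concentration around the true value when transition probabilities are bounded below.

Our tools also have precedents. Tail bounds for the square root of a binomial frequency go back to Okamoto [7], and related multiplicative and Bernstein bounds for Markov chains appear in [8], [9]. The exponential supermartingale we use is that of Donsker and Varadhan [10]; see [11] for a finite-sample application. Lipschitz continuity of conditional entropy in the square-root geometry is known in quantum information [12], [13]. The contribution here is an explicit test function that makes the tail bound a few lines long, and the combination of these ideas into a proof of the theorem. None of the cited results is assumed.

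Section II fixes notation. Section III states and proves the theorem. Section IV records its consequence for tree selection.

## II. Setup

Let $\underline{\mathbf X}=\{\mathbf X_1,\dots,\mathbf X_m\}$ be $m\ge2$ processes on a finite alphabet $\mathsf X$, observed at times $-l+1,\dots,n$. Logarithms are natural. Write
$$R\triangleq m(m-1),\qquad K\triangleq|\mathsf X|^{2l+1}.$$

For each of the $R$ ordered pairs $(i,j)$ with $i\ne j$, the block
$$Z_t^{ij}\triangleq\big(X_{i,t-l}^{t-1},\;X_{j,t},\;X_{j,t-l}^{t-1}\big)$$
takes one of $K$ values $z=(x,y,w)$. For a distribution $p$ on these values, denote the conditional mutual information by
$$J(p)\triangleq\sum_{x,y,w}p(x,y,w)\log\frac{p(y|x,w)}{p(y|w)}.\tag{1}$$

For a stationary network, let $P_{ij}$ be the law of $Z_t^{ij}$, and let $\widehat P_{ij}$ be the empirical distribution of $Z_1^{ij},\dots,Z_n^{ij}$. As in [1, (11) and (13)], the directed information and its estimate are
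$$\mathrm I(\mathbf X_i\to\mathbf X_j)\triangleq J(P_{ij}),\qquad \widehat{\mathrm I}(\mathbf X_i\to\mathbf X_j)\triangleq J(\widehat P_{ij}).$$
The event that all estimates are accurate to within $\delta$ is
$$B_\delta\triangleq\big\{|J(\widehat P_{ij})-J(P_{ij})|<\delta\ \text{ for all } i\neq j\big\}.$$

## III. Confidence Intervals

We work under the hypotheses of [1], omitting its ergodicity and pairwise Markov conditions, which the proof does not use.

**Assumption 1.** *The network is stationary and Markov of order $l$.*

The windows $V_t\triangleq\underline X_{t-l}^{t}$ then form a stationary first-order chain on a finite set. Let $Q$ be its transition matrix, acting on functions by $Qu(v)=\sum_{v'}Q(v,v')u(v')$.

**Assumption 2.** *For some distribution $\phi$, some $0<\lambda\le1$, and some integer $d\ge2$, all states $v,v'$ satisfy $Q^{d-1}(v,v')\ge\lambda\phi(v')$.*

Set $\tau\triangleq d/\lambda$.

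**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge1$, $\epsilon>0$, and $\delta\ge4K\epsilon/e$,*
$$\mathbb P(B_\delta)\ge1-4RK\exp\Big(-\frac{n\epsilon^2}{2\tau}\Big).\tag{2}$$
*In particular, $\mathbb P(B_\delta)\ge1-\rho$, where*
$$\rho=8RK\exp\Big(-\frac{(n\epsilon-2\tau)^2}{2n\tau^2}\Big).\tag{3}$$
*With $K$, $\tau$, and the error probability held fixed, $\delta=\mathcal O(n^{-1/2})$ is attained for fixed $m$, and $n=\mathcal O(\log m)$ suffices for fixed $\delta$.*

**Remark 1.** This contains [1, Theorem 2], whose error probability is (3). There $\epsilon\le1/e$, and the width is either $\delta=4K\epsilon\log(1/\epsilon)$ or $\delta=4K\epsilon^{1-\alpha}/(\alpha e)$ with $0<\alpha<1$. Both are at least $4K\epsilon/e$.

*Proof.* We first show that the square root of an empirical frequency concentrates. We then show that $J$ is Lipschitz in the square roots, and finish with a union bound.

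***Step 1: Concentration.*** Let $f$ be a $\{0,1\}$-valued function of the state, and put
$$a\triangleq\sqrt{\mathbb Ef(V_1)},\qquad \widehat a\triangleq\sqrt{\tfrac1n\textstyle\sum_{t=1}^nf(V_t)}.$$
We claim that
$$\mathbb P(|\widehat a-a|\ge\epsilon)\le4e^{-n\epsilon^2/(2\tau)}.\tag{4}$$

Write $\operatorname{osc}u=\max u-\min u$. Applying $Q$ does not increase oscillation. The matrix $Q^{d-1}(v,v')-\lambda\phi(v')$ is nonnegative with row sums $1-\lambda$, so $\operatorname{osc}(Q^{d-1}u)\le(1-\lambda)\operatorname{osc}u$. Hence
$$\sum_{k\ge0}\operatorname{osc}(Q^kf)\le\frac{d-1}{\lambda}\le\tau.$$
Each $Q^kf-a^2$ has stationary mean zero, so its absolute value is at most its oscillation. Thus $\tau^{-1}\sum_{k\ge0}(Q^kf-a^2)$ converges and has oscillation at most one. Subtracting its minimum gives a solution $g$ of the Poisson equation
$$g-Qg=\frac{f-a^2}{\tau},\qquad 0\le g\le1.\tag{5}$$

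We treat both tails together. Fix $s\in\{\epsilon,-\epsilon\}$ and let $b=a+s$. The tail event is $\{\widehat a\ge b\}$ if $s>0$ and $\{\widehat a\le b\}$ if $s<0$. It is empty if $b<0$. So assume $b\ge0$, in which case it equals $\{s\widehat a^{\,2}\ge sb^2\}$. Take the test function
$$h\triangleq a+\epsilon+sg.$$
Its values lie between $a+\epsilon$ and $b+\epsilon$. Therefore $h\ge\epsilon$ and $\max h\le2\min h$. For either sign of $s$, we also have $s/(b+\epsilon)\le s/h\le s/(a+\epsilon)$. By (5),
$$1-\frac{Qh}{h}=\frac{s(f-a^2)}{\tau h}\ \ge\ \frac s\tau\Big(\frac{f}{b+\epsilon}-\frac{a^2}{a+\epsilon}\Big)\triangleq F,$$
and so $Qh\le(1-F)h\le e^{-F}h$.

Let $S_t=F(V_1)+\dots+F(V_t)$ with $S_0=0$, and run the chain one step beyond the sample. By the Markov property,
$$\mathbb E\big[e^{S_t}h(V_{t+1})\big]=\mathbb E\big[e^{S_t}Qh(V_t)\big]\le\mathbb E\big[e^{S_{t-1}}h(V_t)\big].$$
Iterating gives $\mathbb Ee^{S_n}\le\max h/\min h\le2$. On the tail event, however,
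$$S_n\ge\frac{ns}{\tau}\Big(\frac{b^2}{b+\epsilon}-\frac{a^2}{a+\epsilon}\Big)=\frac{n\epsilon^2}{\tau}\Big(1-\frac{\epsilon^2}{(a+\epsilon)(b+\epsilon)}\Big)\ge\frac{n\epsilon^2}{2\tau}.$$
The equality uses $x^2/(x+\epsilon)=x-\epsilon+\epsilon^2/(x+\epsilon)$. The last inequality holds because $a,b\ge0$ and one of them is at least $\epsilon$. By Markov's inequality, each tail has probability at most $2e^{-n\epsilon^2/(2\tau)}$. This proves (4).

***Step 2: Continuity.*** We claim that any two distributions $p,q$ satisfy
$$|J(q)-J(p)|\le\frac4e\sum_z\big|\sqrt{q(z)}-\sqrt{p(z)}\big|.\tag{6}$$
Since $J$ is continuous, we may assume both are strictly positive.

Use (1) to define $J$ on all positive vectors, with marginals as sums and conditionals as ratios. Then, for $z=(x,y,w)$,
$$\frac{\partial J}{\partial p(z)}=\log\frac{p(y|x,w)}{p(y|w)}.$$
Indeed, the ratio in (1) equals $p(x,y,w)p(w)/\big(p(x,w)p(y,w)\big)$, and differentiating its four factors contributes $1+1-1-1=0$.

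If $p$ has total mass at most one, both conditionals lie in $[p(z),1]$. The derivative is then at most $\log(1/p(z))$ in absolute value. In the coordinates $u_z=\sqrt{p(z)}$, this reads
$$\Big|\frac{\partial J}{\partial u_z}\Big|\le4u_z\log\frac1{u_z}\le\frac4e.$$
The bound holds on the convex set of positive vectors $u$ with $\sum_zu_z^2\le1$. That set contains $\sqrt p$ and $\sqrt q$, so the mean value theorem gives (6).

***Step 3: Conclusion.*** Each indicator $\mathbf 1\{Z_t^{ij}=z\}$ is a function of $V_t$. Apply (4) to these $RK$ indicators. Except with probability at most $4RKe^{-n\epsilon^2/(2\tau)}$,
$$\Big|\sqrt{\widehat P_{ij}(z)}-\sqrt{P_{ij}(z)}\Big|<\epsilon\quad\text{for all }i\ne j\text{ and all }z.$$
By (6), every estimation error is then less than $4K\epsilon/e\le\delta$. This proves (2).

If $n\epsilon\ge\tau$, then $(n\epsilon-2\tau)^2\le n^2\epsilon^2$. Since $\tau\ge1$, (2) implies $\mathbb P(B_\delta)\ge1-\rho$. If $n\epsilon<\tau$, then $\rho\ge8e^{-2}>1$ and that bound is trivial.

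Finally, by (2), the error probability is at most $\beta\in(0,1)$ whenever
$$\delta\ge\frac{4K}{e}\sqrt{\frac{2\tau}{n}\log\frac{4RK}{\beta}}.\tag{7}$$
Since $R<m^2$, both rates follow. □

## IV. Algorithms

The intervals given by (7) can be passed directly to the robust tree algorithms discussed in [1, Section IV]. They also certify the tree computed from the point estimates.

For a directed spanning tree $T$, let $W(T)$ and $\widehat W(T)$ be the sums of the true and estimated directed informations over its $m-1$ edges. Let $\widehat T$ maximize $\widehat W$. On $B_\delta$, every $T$ satisfies
$$W(T)-W(\widehat T)<\widehat W(T)-\widehat W(\widehat T)+2(m-1)\delta\le2(m-1)\delta.$$
Thus, under (7), the true weight of $\widehat T$ is within $2(m-1)\delta$ of the optimum with probability at least $1-\beta$.
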